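\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{takeaway}{Takeaway}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\wf}{WF}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning geometrically non-trivial operators \\ from one unlabeled output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for operator learning usually assume that the training inputs are known. In imaging, the input is the object one hopes to see. We prove that operators with unknown geometry can be learned from a single output, without knowing the input or its law, provided that the input is generic. Any object plus an arbitrarily small Mat\'ern field is almost surely generic. Among Fourier integral operators satisfying the Bolker condition, the true operator is the unique minimal explanation of its output. A double fibration transform whose fibers have dimension less than one third of that of the domain is determined exactly, up to relabeling and rescaling the input, and the threshold one third cannot be raised. The error of least squares decays superalgebraically in the number of scalar measurements of the one output, and almost linearly in the noise. For the geodesic ray transform, one sinogram of an unknown generic function determines a simple Riemannian manifold in every dimension. In dimensions three and higher, conjugate points are allowed.
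\end{abstract}

\medskip

\noindent Many operators from physics can be learned from few input-output pairs. This was proved for elliptic solution operators in~\cite{BHT}, and with algebraic rates for hyperbolic ones in~\cite{WT}. Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk~\cite{RTDHB} posed the question for double fibration transforms, which integrate a function over an unknown family of submanifolds. For every $r>1$ they give a bound of $O(\epsilon^{-1/r}\log(1/\epsilon))$ pairs for accuracy $\epsilon$, and they use a learned geodesic ray transform to estimate a wavespeed numerically.

The applications of these transforms, such as seismic imaging and tomography, seldom supply such pairs. One cannot place known functions inside the Earth. What is recorded is one output $Ru$, with both $R$ and $u$ unknown. We show that this is enough.

The reason is redundancy. A geometric operator often records each singularity of its input at several places in the output, while a random input has no redundancy of its own. Every redundancy of the output is therefore due to the operator. Theorem~\ref{thm:factor} makes this precise for all Bolker operators. Theorem~\ref{thm:exact} shows that, for fibers of low dimension, the redundancy determines the incidence relation and the measure. Theorem~\ref{thm:rate} gives the rate: accuracy $\epsilon$ requires only $O(\epsilon^{-1/r})$ \emph{numbers} measured from the one output. Theorems~\ref{thm:metric} and~\ref{thm:speed} treat the recovery of a metric and of a wavespeed.

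\section{Blind Operator Learning}

Given $v=Ru$, the problem of \emph{blind operator learning} is to describe all pairs $(R',u')$ with $R'u'=v$. We assume that the true input $u$ is generic. The competing input $u'$ is arbitrary, and the competing operator ranges over an infinite-dimensional class.

One \emph{known} random input can identify a system with finitely many parameters~\cite{BHOT,ASS}. A white noise source determines a metric through the wave equation~\cite{HLO}, by an argument that uses the law of the source. Methods that learn imaging operators from unpaired data also use information about the input distribution~\cite{RMM}.

The use of redundancy for calibration is classical. It underlies the common lines method~\cite{vH} and tomography with unknown view angles~\cite{BB}, where the unknown geometry is a list of rigid motions. It also underlies seismic velocity analysis, where a candidate wavespeed is tested with pseudodifferential annihilators of the data~\cite{SdH}. The joint recovery of a weight and a source along known lines is studied in~\cite{St}. Metrics and wavespeeds have been recovered from families of unknown point sources~\cite{LSZ,ISTU}, whose signals are observed separately. To our knowledge, it had not been shown that one unlabeled output determines an unknown incidence relation in a nonparametric class.

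Our proofs use the description of the range of a Bolker operator due to Guillemin and Sternberg~\cite{GS}. The comparison of covering numbers with small-ball probabilities is in the spirit of~\cite{SYC}, and the passage from linear to nonlinear stability by interpolation follows~\cite{SU09}.

\section{Double Fibration Transforms}

Unless stated otherwise, the \emph{target domain} $X$ and the \emph{measurement domain} $Y$ are closed connected Riemannian manifolds of dimensions $n\geq2$ and $N$. An \emph{incidence relation} is a closed submanifold $Z\subset Y\times X$ whose two projections are submersions. Its fibers are $G_y=\{x:(y,x)\in Z\}$ and $H_x=\{y:(y,x)\in Z\}$, and we put $k=\dim G_y$. A smooth positive density $\mu$ on $Z$ defines the \emph{double fibration transform}
\[
\ip{Ru}{\psi}=\int_Z u(x)\overline{\psi(y)}\,d\mu ,
\]
so that $Ru(y)$ is a weighted integral of $u$ over $G_y$. It is a Fourier integral operator (FIO) whose canonical relation is the twisted conormal bundle of $Z$~\cite{GS,MST}.

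\begin{definition}
Double fibration transforms $R,R'$ with target domains $X,X'$ are \emph{equivalent} if $R'(u\circ\phi^{-1})=R(mu)$ for all $u$, for some diffeomorphism $\phi:X\to X'$ and some positive $m\in C^\infty(X)$.
\end{definition}

Equivalent transforms have the same outputs, so no blind method can distinguish them.

\subsection{Phase Space Redundancy}

All FIOs below have smooth homogeneous phases and symbols of type $(1,0)$, and their canonical relations contain no zero covectors. We write $\pi$ for the base projection of a cotangent bundle and $\alpha$ for its tautological one-form.

\begin{definition}
A \emph{Bolker operator} from $X$ to $Y$ is a classical FIO with nowhere vanishing principal symbol, whose canonical relation is nonempty, is closed in $(T^*Y\setminus0)\times(T^*X\setminus0)$, and projects to $T^*Y$ by an injective immersion. The relation is then the graph of the \emph{Bolker map} $\chi:\Sigma\to T^*X\setminus0$, where $\Sigma\subset T^*Y\setminus0$.
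\end{definition}

\begin{example}[$k$-Plane Transform]\label{ex:planes}
Integration over the projective $k$-planes in $\R P^n$, $1\le k<n$, is a Bolker operator. The Bolker condition is open, so the same is true after any small smooth deformation of $Z$ and $\mu$. These deformations depend on arbitrary functions of $N+k$ variables.
\end{example}

The fibers of $\chi$ are the redundancy of $R$: their points all record the same singularity of the input. We use the following standard facts.

\begin{proposition}[\cite{GS}, {\cite[Theorem~25.2.3]{Ho}}]\label{prop:calculus}
Let $R$ be a Bolker operator.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is a closed conic submanifold of dimension $N+n$, the map $\chi$ is a surjective submersion, and $\chi^*\alpha_X=\alpha_Y|_\Sigma$. In particular, $\ker d\chi$ is the null space of the symplectic form on $T\Sigma$.
\item For $\sigma\in\Sigma$ and a conic neighborhood $\Gamma$ of $\sigma$, there is an FIO $L$ such that $\chi(\sigma)\notin\wf(u-LRu)$ for all $u$, and $Lv$ is smooth whenever $\wf(v)\cap\Gamma=\emptyset$. Consequently, $\wf(Ru)=\chi^{-1}(\wf(u))$.
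\item Let $E$ be the generalized inverse of the elliptic pseudodifferential operator $R^*R$, and put $\Pi=1-RER^*$, so that $\Pi R=0$. Let $D$ be a classical FIO with the same canonical relation as $R$, whose principal symbol is a homogeneous function $h$ on $\Sigma$ times that of $R$. Then $D^*\Pi D$ is a classical pseudodifferential operator with principal symbol
\begin{equation}\label{eq:variance}
\rho\mapsto\int_{\chi^{-1}(\rho)}|h-h_\rho|^2\,d\nu_\rho .
\end{equation}
Here $\nu_\rho$ is a smooth positive density depending only on $R$, and $h_\rho$ is the $\nu_\rho$-average of $h$.
\end{enumerate}
\end{proposition}

Indeed, by clean composition, operators $D_1,D_2$ as in (iii) have a pseudodifferential product $D_1^*D_2$ with principal symbol $\int\overline{h_1}h_2\,d\nu_\rho$. This gives (iii). For (ii), take a pseudodifferential cutoff $T$ supported in $\Gamma$, with nonnegative symbol positive at $\sigma$, and compose $R^*T$ with a microlocal parrametrix of $R^*TR$. We call $L$ a \emph{local inverse} at $\sigma$. Its construction uses ellipticity and the Bolker condition only near $\sigma$.

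\section{Generic Inputs}

Some roughness of the input is necessary.

\begin{example}[Smooth Inputs]
Let $R,R'$ be any double fibration transforms with the same $Y$, and let $u$ be smooth and positive. After multiplying the density of $R'$ by $Ru/R'1$, we have $R'1=Ru$. The output is thus compatible with every incidence relation.
\end{example}

Let $U$ be either $X$ or the interior of a smooth compact domain in $X$. Let $\mathfrak F$ be the set of operators on $X$ that are finite sums of finite products of FIOs with compactly supported kernels. The factors may pass through arbitrary intermediate manifolds. Fix a finite atlas of $X$ and a nonzero real window $\zeta\in C_c^\infty(\{|x|<1\})$. For $\rho=(x_0,\omega)$ in a chart, with $|\omega|=1$, define the wave packet
\[
e_{\rho,\lambda}(x)=\zeta(\lambda(x-x_0))\,e^{i\lambda^2\omega\cdot(x-x_0)} .
\]
Centers are taken in fixed compact subsets of the charts whose interiors cover $X$.

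\begin{definition}
A distribution $u$ on $X$ is \emph{generic on $U$} if it has the following two properties.
\begin{enumerate}[label=(G\arabic*)]
\item For all $\Theta\in C^\infty(X)$ and $G\in\mathfrak F$, the set $\wf(u-G\Theta u)$ contains every nonzero covector over $U\setminus\supp\Theta$.
\item There are $b,C$ such that, for all large integers $\lambda$, every unit covector over $\overline U$ is within $C/\lambda$ of some $\rho$ with $|\ip{u}{e_{\rho,\lambda}}|\geq\lambda^{-b}$.
\end{enumerate}
We say \emph{generic} when $U=X$.
\end{definition}

Property (G1) says that no singularity of $u$ can be predicted, by any smooth geometry, from the values of $u$ elsewhere. With $G=0$, it shows that $\wf(u)$ contains every nonzero covector over $U$. Property (G2) is a quantitative form of this last statement.

\begin{proposition}[Random Fields Are Generic]\label{prop:generic}
Let $u_0$ be any distribution on $X$. Let $w$ be a real centered Gaussian random distribution such that, for some $a\in\mathbb N$ and $C>0$,
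\begin{equation}\label{eq:texture}
|\ip{e}{\psi}|^2\leq C\|e\|_{H^a}^2\Var\ip{w}{\psi}
\qquad\text{for all real }e\in C_c^\infty(U),\ \psi\in C^\infty(X).
\end{equation}
Then $u_0+w$ is almost surely generic on $U$.
\end{proposition}

Condition \eqref{eq:texture} holds for every Mat\'ern field, that is, every nonzero multiple of $(1-\Delta)^{-t/2}$ applied to white noise. For $t>n/2$ it also holds for the product of this field with the indicator of $U$. Thus any object becomes generic under a perturbation that is arbitrarily small in any given $C^\ell$ norm. The exceptional event does not depend on the operator, and all results below are deterministic.

\section{Learning from One Output}

\subsection{The Minimal Explanation}

Every output $v$ has the trivial explanation $R'=\mathrm{Id}$, $u'=v$. Our first theorem describes all explanations.

\begin{theorem}\label{thm:factor}
Let $u$ be generic, and let $R,R'$ be Bolker operators from $X,X'$ to $Y$. For a distribution $u'$ on $X'$, the following are equivalent.
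\begin{enumerate}[label=(\roman*)]
\item $Ru-R'u'$ is smooth.
\item There is a Bolker operator $F$ from $X$ to $X'$ such that $R-R'F$ is smoothing and $u'-Fu$ is smooth.
\end{enumerate}
In this case $\dim X'\geq\dim X$. If $u'$ is also generic, then the dimensions are equal, and $F$ is an elliptic FIO associated with a canonical transformation.
\end{theorem}

An operator that explains one generic output of $R$ therefore explains all of its outputs, modulo smooth functions. The one output determines $n$, and it determines $R$ up to a change of coordinates in the phase space of the input.

\subsection{Recovering the Incidence Relation}

For double fibration transforms with fibers of low dimension, this change of coordinates must come from a diffeomorphism of $X$, and the smoothing error disappears. Call a double fibration transform \emph{admissible} if it is a Bolker operator, its fibers $H_x$ are connected, and $1\leq k<n/3$.

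\begin{theorem}\label{thm:exact}
Let $R,R'$ be admissible transforms from $X,X'$ to $Y$, with $\dim X'\leq\dim X$. Suppose that $\wf(u)=T^*X\setminus0$, as is the case for generic $u$. If $Ru-R'u'$ is smooth for some distribution $u'$, then $R$ and $R'$ are equivalent.
\end{theorem}

If moreover $Ru=R'u'$ and $R$ is injective, then $u=m\cdot(u'\circ\phi)$, so the input is recovered too. The proof reconstructs $X$ from the output. The maximal linear subspaces in $\wf(Ru)\cup0$ over a point $y$ are the conormal spaces of the fibers $H_x$ through $y$, and these fibers are the points of $X$.

The theorem fails at $k=n/3$, and at $k=n/2$ it can fail even locally.

\begin{example}[Projective Duality]\label{ex:duality}
Let $R$ be the line transform on $\R P^3$, so that $Y$ is the Grassmannian of $2$-planes in $\R^4$. Put $R'u(y)=Ru(y^\perp)$. The fibers $H_x$ consist of the lines through a point, and the fibers $H'_{x'}$ of the lines in a plane, so $R$ and $R'$ are not equivalent. The representation of $O(4)$ on $L^2(Y)$ is multiplicity free, and $y\mapsto y^\perp$ is an involution commuting with it. Hence $R'=\pm R$ on each space of spherical harmonics, and the two transforms have the same outputs.
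\end{example}

\begin{example}[No Redundancy]
The line transform $R$ on $\R P^2$ is an isomorphism on distributions, and $R^*R$ and $RR^*$ are invertible elliptic operators. These properties persist under small deformations, so all nearby transforms have the same outputs.
\end{example}

\begin{takeaway}
Redundant integral geometry can be learned without labels.
\end{takeaway}

\section{Stability under Noise and Discretization}

Fix $X$ and $Y$, and give the pairs $(Z,\mu)$ the $C^\infty$ topology. For a vector field $s(y,x)\in T_yY$ and a real function $a$, both defined on $Z$, we deform $R$ by
\[
\ip{R_{s,a}u}{\psi}=\int_Z u(x)\,\overline{\psi(\exp_y s(y,x))}\,(1+a(y,x))\,d\mu .
\]
The field $s$ moves the incidence relation and $a$ changes the measure. We measure error by
\[
d_\ell(R,R')=\min\Big(1,\ \inf\big\{\|s\|_{C^\ell}+\|a\|_{C^\ell}: R_{s,a}\text{ is equivalent to }R'\big\}\Big).
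\]

\begin{theorem}\label{thm:rate}
Let $u\in L^2(X)$ be generic, let $\mathcal C$ be a compact set of admissible transforms from $X$ to $Y$, and let $R\in\mathcal C$. For all $\ell,r\in\mathbb N$, $M>0$ and $0<\theta<1$, there is a constant $C$ such that
\[
d_\ell(R,R')\leq C\,\|Ru-R'u'\|_{H^{-r}(Y)}^{\theta}
\qquad\text{for all }R'\in\mathcal C\text{ and }\|u'\|_{L^2}\leq M .
\]
\end{theorem}

The exponent stays close to one however weak the norm on the right is. This gives a superalgebraic rate. Let $\psi_1,\psi_2,\ldots$ be orthonormal Laplace eigenfunctions on $Y$, in order of increasing eigenvalue.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:rate}, let $M\geq\|u\|_{L^2}$. Suppose we observe the $K$ numbers $\ip{Ru}{\psi_i}$, $i\leq K$, with an error of Euclidean norm at most $\varsigma$. Let $(\widehat R,\widehat u)$ be a least squares fit over $\mathcal C\times\{\|u'\|_{L^2}\leq M\}$. Then, for all $\ell$, $r$ and $\theta<1$,
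\[
d_\ell(R,\widehat R)\leq C\,(K^{-r}+\varsigma^\theta),
\]
with $C$ independent of $K$ and $\varsigma$.
\end{corollary}

\begin{proof}
A minimizer exists by compactness. The function $Ru-\widehat R\widehat u$ is bounded in $L^2$, and its first $K$ coefficients have norm at most $2\varsigma$. By Weyl's law, its $H^{-r'}$ norm is at most $2\varsigma+CK^{-r'/N}$. Apply Theorem~\ref{thm:rate} with $r'\geq Nr/\theta$.
\end{proof}

\begin{remark}\label{rem:local}
Suppose that $(n,k)=(3,1)$ and the other conditions of admissibility hold. The proof then gives Theorem~\ref{thm:rate} for all $R'\in\mathcal C$ close enough to $R$. The ambiguity in Example~\ref{ex:duality} is thus a discrete one.
\end{remark}

\begin{takeaway}
Removing the labels does not bring back the curse of dimensionality.
\end{takeaway}

\section{Application: Riemannian Inverse Problems}

Let $(M,g)$ be a compact connected manifold of dimension $n\geq2$ that is nontrapping and has strictly convex boundary. It is \emph{simple} if it also has no conjugate points. We regard $M$ as a domain in a closed manifold $X$ and extend functions by zero. In this section $Y$ is the open unit ball bundle of $T^*\partial M$. A point $y\in Y$ gives the entry point and tangential momentum of a geodesic $\gamma_y:[0,\tau(y)]\to M$, and the \emph{geodesic ray transform} is
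\[
I_gu(y)=\int_0^{\tau(y)}u(\gamma_y(t))\,dt .
\]
The \emph{scattering relation} is encoded by the involution $\iota:Y\to Y$ that reverses geodesics.

\subsection{Metric Recovery}

We say that $g$ has \emph{no perfect focusing} if the geodesics carrying a pair of conjugate points of the maximal multiplicity $n-1$ form a nowhere dense subset of $Y$. Conjugate points of lower multiplicity are unrestricted.

\begin{theorem}\label{thm:metric}
Let $(M,g)$ and $(M',g')$ be as above, with the same boundary and the same induced boundary metric. Let $u\in L^2(M)$ be generic on the interior of $M$, and suppose that $I_gu-I_{g'}u'$ is smooth on $Y$ for some $u'\in L^2(M')$. Then the scattering relations agree. Moreover, there is an isometry $\phi:M\to M'$ fixing the boundary in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $n\geq3$ and $g'$ has no perfect focusing;
\item $n=2$ and both metrics are simple.
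\end{enumerate}
\end{theorem}

The ray transform of a simple metric is injective on $L^2$~\cite{SU04}. For simple metrics, $I_gu=I_{g'}u'$ therefore also gives $u=u'\circ\phi$.

Whether the scattering relation alone determines a simple metric for $n\geq3$ is Michel's boundary rigidity problem~\cite{Mi}, which to our knowledge is open. Case (i) does not use boundary rigidity. Case (ii) uses the theorem of Pestov and Uhlmann that simple surfaces with the same boundary distances are isometric by a map fixing the boundary~\cite{PU}. Scattering rigidity for nontrapping surfaces, announced in~\cite{Surf}, would remove the simplicity assumption there.

\subsection{Wavespeed Recovery}

Let $\Omega\subset\R^n$, $n\ge2$, be bounded with smooth strictly convex boundary. A \emph{wavespeed} is a smooth positive function $c$ equal to $1$ outside $\Omega$, and it is simple if $c^{-2}dx^2$ is simple on $\overline\Omega$. Labeling geodesics by their incoming lines identifies $Y$ with an open subset of the manifold $\mathbb L$ of oriented lines. We extend the ray transform $I_cu$ by zero to $\mathbb L$.

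\begin{theorem}\label{thm:speed}
Let $u\in L^2(\Omega)$ be generic on $\Omega$, let $\mathcal C$ be a $C^\infty$-compact set of simple wavespeeds, and let $c\in\mathcal C$. For all $\ell,r\in\mathbb N$, $M>0$ and $0<\theta<1$, there is a constant $C$ such that
\[
\|c-c'\|_{C^\ell}\leq C\,\|I_cu-I_{c'}u'\|_{H^{-r}(\mathbb L)}^\theta
\qquad\text{for all }c'\in\mathcal C\text{ and }\|u'\|_{L^2(\Omega)}\leq M .
\]
\end{theorem}

After embedding a neighborhood of $\overline Y$ in a closed manifold, the proof of Corollary~\ref{cor:rate} applies unchanged. A simple wavespeed is thus recovered at a superalgebraic rate from one sinogram of an unknown object.

\section{Conclusion}

One generic output determines a Bolker operator up to a change of coordinates in phase space, and it determines an admissible transform or a simple metric up to the unavoidable equivalence. The results are information-theoretic. Their constants depend on the input and come partly from compactness, and the least squares problem is nonconvex. It remains to find a provably efficient algorithm, for instance by fitting the levelset kernels of~\cite{RTDHB} jointly with the input, and to classify the identifiable transforms with $k\geq n/3$.

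\appendix

\section{Proof of Proposition~\ref{prop:generic}}

\subsection{Entropy of Fourier Integral Operators}

Call a class of operators \emph{small of order $r$} if, for every integer $s\geq0$ and every $p>0$, it is a countable union of bounded subsets of $\mathcal L(H^{s+r},H^s)$, each of which has $\delta$-nets of cardinality $\exp(O(\delta^{-p}))$. The sums, and the products, of operators from two small classes again form a small class.

\begin{lemma}\label{lem:entropy}
$\mathfrak F$ is a countable union of small classes.
\end{lemma}

\begin{proof}
Insert partitions of unity between the factors of a product, using the fixed atlas of $X$ at both ends. It then suffices to treat operators $A$ between Euclidean spaces of fixed dimensions with kernel
\[
\kappa(y,x)+\int_{\R^d}e^{i\Phi(y,x,\vartheta)}\mathsf a(y,x,\vartheta)\,d\vartheta .
\]
Here $\kappa\in C_c^\infty$, and $\mathsf a$ is a symbol of fixed integer order $m\geq0$ that is compactly supported in $(y,x)$ and vanishes for $|\vartheta|\leq1$. The phase is real, smooth for $\vartheta\neq0$ and homogeneous of degree one, and $|\partial_x\Phi|\geq c|\vartheta|$ on $\supp\mathsf a$.

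Put $r=m+d+1$, and split the integral into dyadic pieces $A_l$ with $|\vartheta|\asymp2^l$. Differentiating up to $s$ times in $y$ and integrating by parts $s+r$ times in $x$ gives
\[
\|A_l\|_{H^{s+r}\to H^s}\leq C_A\,2^{l(m+d+s)}\,2^{-l(s+r)}=C_A2^{-l}.
\]
Fix an integer $t>s$. Let $\mathcal A_M$ consist of the operators with $C_A\leq M$ and supports in the ball of radius $M$, for which $\kappa$, $\Phi$ and all the functions $2^{-lm}\mathsf a(y,x,2^l\vartheta)$ have $C^t$ norm at most $M$ on $\{1/2\leq|\vartheta|\leq2\}$. After cutting off $\Phi$ in $(y,x)$, every $A$ belongs to some $\mathcal A_M$.

To approximate $A\in\mathcal A_M$ within $\delta$, we discard the pieces with $2^l>C/\delta$. If the listed functions change by $\eta$ in $C^s$, then the kernel of a remaining piece changes by at most $C2^{l(m+d+s+1)}\eta$ in $C^s$. So $\eta=\delta^{C_0}$ suffices for small $\delta$, with $C_0$ independent of $t$. A ball of $C^t$ functions of $d_0$ variables has $\eta$-nets in $C^s$ of logarithmic size $O(\eta^{-d_0/(t-s)})$~\cite{KT}. The resulting net of $\mathcal A_M$ has logarithmic size $O(\log(1/\delta)\,\delta^{-C_0d_0/(t-s)})$, which is $O(\delta^{-p})$ for large $t$.
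\end{proof}

\subsection{Small-Ball Estimates}

\begin{proof}[Proof of (G1)]
Put $u=u_0+w$. Consider a chart, a real bump function $\zeta_0$ supported in $U$, and $\xi_0\in\mathbb Q^n\setminus0$. We require that $\zeta_0=1$ on a cube of side $2\pi/|\xi_0|$ with an edge parallel to $\xi_0$. Taking bumps with rational centers and radii leaves countably many choices. Put $e_j=\zeta_0e^{ij\xi_0\cdot x}$.

Suppose (G1) fails for $\Theta$ and $G$, and put $F=\overline\Theta G^*\in\mathfrak F$. For one of our choices,
\begin{equation}\label{eq:predict}
Fe_j=0\text{ on }\supp\zeta_0\text{ for all }j,\qquad \ip{u}{e_j-Fe_j}=O(j^{-\infty}).
\end{equation}
Also $u\in H^{-s}$ for some integer $s\ge0$. By Lemma~\ref{lem:entropy} and countability, we may fix $\zeta_0,\xi_0,s$ and a set $\mathcal A\subset\mathcal L(H^{s+r},H^s)$ with nets of size $\exp(O(\delta^{-p}))$, where $1/p=2(a+s+r+2)$. We discard the elements of $\mathcal A$ that violate the first condition in \eqref{eq:predict}. It remains to show that, almost surely on the event $u\in H^{-s}$, no $F\in\mathcal A$ satisfies the second.

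Fix $F\in\mathcal A$ and an integer $\lambda$. For a real vector $z=(z_j)_{\lambda<j\leq2\lambda}$, put
\[
e=\sum z_j\re e_j,\qquad\psi=\sum z_j\re(e_j-Fe_j).
\]
Orthogonality of cosines gives $\ip e\psi=\|e\|_{L^2}^2\geq c|z|^2$ and $\|e\|_{H^a}\leq C\lambda^a|z|$. By \eqref{eq:texture}, the Gaussian vector $(\re\ip{u}{e_j-Fe_j})_j$ has covariance at least $c\lambda^{-2a}$ times the identity. Its density is at most $(C\lambda^a)^\lambda$, so
\[
\mathbb P\Big(\max_{\lambda<j\leq2\lambda}|\ip{u}{e_j-Fe_j}|\leq2\lambda^{-a-1}\Big)\leq(C/\lambda)^\lambda ,
\]
with $C$ independent of $F$.

Take a net in $\mathcal A$ of radius $\delta=\lambda^{-(a+s+r+2)}$. It has $\exp(O(\lambda^{1/2}))$ elements. By the Borel--Cantelli lemma, almost surely the maximum exceeds $2\lambda^{-a-1}$ on the whole net for all large $\lambda$. Passing from a net point to a nearby $F\in\mathcal A$ changes the maximum by at most $C\|u\|_{H^{-s}}\delta\lambda^{s+r}=O(\lambda^{-a-2})$. So it exceeds $\lambda^{-a-1}$ for all $F\in\mathcal A$ and all large $\lambda$, which rules out \eqref{eq:predict}.
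\end{proof}

\begin{proof}[Proof of (G2)]
Choose a $C/\lambda$-net of the unit covectors over $\overline U$, with $O(\lambda^{2n-1})$ points, whose packets are supported in $U$. Taking $e=\psi=\re e_{\rho,\lambda}$ in \eqref{eq:texture} gives $\Var\ip{w}{\re e_{\rho,\lambda}}\geq c\lambda^{-n-4a}$ for large $\lambda$. The probability that $|\ip{u}{e_{\rho,\lambda}}|<\lambda^{-b}$ at some net point is therefore $O(\lambda^{2n-1+n/2+2a-b})$. This is summable for $b=2a+3n+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
Clearly (ii) implies (i). Assume (i), and let primes denote objects associated with $R'$. By Proposition~\ref{prop:calculus},
\[
\Sigma=\wf(Ru)=\wf(R'u')=\chi'^{-1}(S),\qquad S:=\wf(u').
\]
Thus $\Sigma\subset\Sigma'$ and $n\leq n'$. Since $\Sigma$ is a union of fibers of the submersion $\chi'$, the set $S$ is a closed conic submanifold of dimension $n+n'$.

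We claim that $\chi$ is constant on these fibers. Let $\sigma_1,\sigma_2\in\Sigma$ satisfy $\chi'(\sigma_1)=\chi'(\sigma_2)=\rho'$, and write $\chi(\sigma_i)=(x_i,\xi_i)$. Suppose $x_1\neq x_2$. Choose $\Theta$ equal to $1$ near $x_2$ and to $0$ near $x_1$. Then $R(1-\Theta)u$ is microlocally smooth near $\sigma_2$. A local inverse $L'$ of $R'$ at $\sigma_2$, with a small enough cone, therefore gives $\rho'\notin\wf(u'-L'R\Theta u)$. Applying $R'$ shows that
\[
\sigma_1\notin\wf(Ru-R'L'R\Theta u).
\]
A local inverse $L$ of $R$ at $\sigma_1$ now gives $(x_1,\xi_1)\notin\wf(u-LR'L'R\Theta u)$. This contradicts (G1), so $x_1=x_2$.

Let $j$ be a local section of $\chi'$ through $\sigma_2$, and put $T=j\circ\chi'$ near $\sigma_1$ in $\Sigma$. The map $T$ takes values in $\Sigma$ and preserves $\alpha_Y|_\Sigma$, because this form is a pullback by $\chi'$. Hence $(\chi\circ T)^*\alpha_X=\chi^*\alpha_X$. We have just shown that $\pi\circ\chi\circ T=\pi\circ\chi$. It follows that $(\xi_2-\xi_1)\circ d(\pi\circ\chi)=0$ at $\sigma_1$. Since $\pi\circ\chi$ is a submersion, $\xi_1=\xi_2$, which proves the claim.

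Thus $\chi=\kappa\circ\chi'$ on $\Sigma$, for a smooth homogeneous map $\kappa:S\to T^*X\setminus0$ with $\kappa^*\alpha_X=\alpha_{X'}|_S$. The graph of $\kappa$ has dimension $n+n'$, so it is a canonical relation satisfying the Bolker condition. Put $F=E'R'^*R$. The composition $R'^*R$ is clean, with excess $N-n'$, because $\Sigma$ is a submanifold of $\Sigma'$. So $F$ is a classical FIO associated with the graph of $\kappa$, and its order is that of $R$ minus that of $R'$. By (i), $u'-Fu$ is smooth.

The composition $R'F$ is transversal, because $\chi'$ is a submersion. Hence $D=R-R'F$ is a classical FIO with the same canonical relation as $R$, and $Du$ is smooth. If $D$ were not smoothing, its first nonzero homogeneous symbol would be nonzero at some $\sigma$. A local inverse of $D$ would then give $\chi(\sigma)\notin\wf(u)$, which is false. So $D$ is smoothing. The principal symbol of $F$ vanishes nowhere, since the same is true of $R'F$.

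If $u'$ is generic, then also $R'=RF'$ modulo smoothing for a Bolker operator $F'$. Since $R$ and $R'$ have left parametrices, $F$ and $F'$ are mutually inverse modulo smoothing, and their Bolker maps are mutually inverse.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

Let $R$ be a double fibration transform satisfying the Bolker condition. Locally $Z=\{f=0\}$, where $f$ has values in $\R^{n-k}$ and both $f_x$ and $f_y$ are surjective. The canonical relation consists of the pairs $(y,\vartheta f_y;\,x,-\vartheta f_x)$ with $\vartheta\neq0$. In particular, $\chi^{-1}(T_x^*X)=N^*H_x\setminus0$. The fiber of $\Sigma$ over $y$ is the \emph{disjoint} union of the punctured linear spaces $N_y^*H_x\setminus0$, $x\in G_y$.

For $\eta=\vartheta f_y$, let $K_\eta\subset T_yH_x$ be the projection of $\ker d\chi$ at $(y,\eta)$. Define the bilinear map
\[
\mathcal B:\R^{n-k}\times T_xG_y\to T_y^*H_x,\qquad \mathcal B(\vartheta,v)=\vartheta f_{xy}(v,\cdot).
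\]

\begin{lemma}\label{lem:span}
If $\vartheta\neq0$ and $v\neq0$, then $\mathcal B(\vartheta,v)\neq0$. If $2k<n$, then the spaces $K_\eta$, for $\eta\in N_y^*H_x\setminus0$, span $T_yH_x$.
\end{lemma}

\begin{proof}
On $N^*H_x\setminus0$, the differential of $-\chi$ is $(\dot y,\dot\vartheta)\mapsto\dot\vartheta f_x+\vartheta f_{xy}(\cdot,\dot y)$. It is onto $T_x^*X$, and its first term ranges over the annihilator of $T_xG_y$. This proves the first assertion, and shows that $K_\eta$ is the annihilator of $\mathcal B(\vartheta,T_xG_y)$.

Suppose that a covector $\beta\neq0$ annihilates every $K_\eta$. Then $\beta=\mathcal B(\vartheta,v(\vartheta))$ for a unique $v(\vartheta)\neq0$, which depends continuously on $\vartheta\neq0$. By the first assertion, $\vartheta\mapsto v(\vartheta)$ is injective. Invariance of domain gives $n-k\leq k$.
\end{proof}

The next lemma is related to known bounds for locally linearly dependent operators~\cite{MS}.

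\begin{lemma}\label{lem:linear}
Let $\Psi:\R^d\setminus0\to G$ be a smooth map into a $k$-manifold, all of whose nonempty level sets are punctured linear subspaces. If $d>2k$, or if $G=\R$, then $\Psi$ is constant.
\end{lemma}

\begin{proof}
The map descends to the connected space $\R P^{d-1}$. If it is not constant, it has constant rank between $1$ and $k$ on some open set. It then has two distinct level sets of codimension at most $k$. When $d>2k$ these must intersect, a contradiction. If $G=\R$, then $\Psi$ is not injective on any projective line, which is a circle. Two points of the line lie in one level set, so the whole line does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $\Sigma=\wf(Ru)\subset\Sigma'$, so $n=n'$, and $\Sigma$ is open and closed in $\Sigma'$. The manifold $Z'$ is connected and $n-k'\geq2$, so $\Sigma'$ is connected. Hence $\Sigma=\Sigma'$.

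Fix $(y,x)\in Z$. The map $\eta\mapsto\pi\chi'(y,\eta)$ takes $N_y^*H_x\setminus0$ into $G'_y$. Its level sets are the intersections with the spaces $N_y^*H'_{x'}$. Since $n-k>2n/3>2k'$, Lemma~\ref{lem:linear} shows that it is constant. Its value defines a smooth map $\phi:Z\to X'$.

By Proposition~\ref{prop:calculus}(i), $\ker d\chi=\ker d\chi'$. The differential of $\phi$ along $H_x$ therefore vanishes on every $K_\eta$, and so it vanishes by Lemma~\ref{lem:span}. Since $H_x$ is connected, $\phi$ depends only on $x$, and $\pi\chi'=\phi\circ\pi\chi$ on $\Sigma$. Exchanging $R$ and $R'$ in this argument gives a smooth inverse of $\phi$. Thus $\phi$ is a diffeomorphism and $Z'=(\mathrm{id}\times\phi)(Z)$.

We may now assume that $X'=X$, $Z'=Z$ and $\mu'=m\mu$, with $m\in C^\infty(Z)$ positive. Since $\Pi R=0$, the distribution $R'^*\Pi R'u'$ is smooth. Also $\wf(u')=\chi(\Sigma)=T^*X\setminus0$. So the principal symbol of $R'^*\Pi R'$ vanishes identically. By \eqref{eq:variance}, $m$ is constant on the fibers of $\chi$. By Lemma~\ref{lem:span} again, $m$ depends only on $x$.
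\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\subsection{Approximate Annihilators}

A pseudodifferential operator that almost annihilates a generic function has a small principal symbol.

\begin{lemma}\label{lem:annihilator}
Let $u\in L^2(X)$ satisfy (G2) on $U$, and fix $m$ and $r$. There are $j,C,\gamma>0$ and a continuous seminorm $|\cdot|$ on the classical pseudodifferential operators of order $m$ with the following property. If $Pu=f_1+f_2$ and $|P|+\|f_2\|_{H^j}\leq1$, then the principal symbol $p$ of $P$ satisfies $|p|\leq C\|f_1\|_{H^{-r}}^\gamma$ on the unit covectors over $\overline U$.
\end{lemma}

\begin{proof}
Composing with $(1-\Delta)^{-m/2}$, we may take $m=0$ and $r\geq0$. Suppose that $Q$ has order zero and its principal symbol vanishes at $\rho=(x_0,\omega)$. Then
\begin{equation}\label{eq:packet}
\|Q^ie_{\rho,\lambda}\|_{H^s}\leq C\lambda^{2s-i}\qquad(i\geq0,\ s\in\R),
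\end{equation}
where $C$ depends on $i$, $s$ and finitely many seminorms of $Q$. To see this, use the variable $x'=\lambda(x-x_0)$. Up to $O(\lambda^{-\infty})$, the operator $Q$ acts on the window of a packet by the symbol $q(x_0+x'/\lambda,\lambda^2\omega+\lambda\xi')$, where $q$ is its full symbol. For $|\xi'|\leq\lambda/2$, this symbol and its derivatives are $O(\lambda^{-1}(1+|x'|+|\xi'|))$. The region $|\xi'|>\lambda/2$ contributes $O(\lambda^{-\infty})$. Each application of $Q$ thus gains a factor $\lambda^{-1}$ in the Schwartz topology of the window, which gives \eqref{eq:packet}.

Let $t>0$ be the supremum to be estimated. Choose the seminorm to control $\|p\|_{C^1}$ and the finitely many constants from \eqref{eq:packet} used below. Put $\lambda=\lceil C_1t^{-2}\rceil$ with $C_1$ large. By (G2), there is a $\rho$ with $|p(\rho)|\geq t/2\geq\lambda^{-1/2}$ whose packet $e=e_{\rho,\lambda}$ satisfies $|\ip ue|\geq\lambda^{-b}$. Put $z=\overline{p(\rho)}$ and $Q=z-P^*$. Then
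\[
e=P^*\psi+z^{-l}Q^le,\qquad\psi=\sum_{i<l}z^{-i-1}Q^ie .
\]
By \eqref{eq:packet}, $\|\psi\|_{H^s}\leq C\lambda^{2s+1}$ and $\|z^{-l}Q^le\|_{L^2}\leq C\lambda^{-l/2}$. Pairing with $u$ gives
\[
\lambda^{-b}\leq C\lambda^{2r+1}\|f_1\|_{H^{-r}}+C\lambda^{1-2j}+C\lambda^{-l/2}.
\]
Take $j\geq b+1$ and $l\geq2b+2$. For large $C_1$ the last two terms can be absorbed, and we obtain $\|f_1\|_{H^{-r}}\geq ct^{2(b+2r+1)}$.
\end{proof}

The exponent $\gamma$ is small, but this loss disappears in the nonlinear problem.

\begin{lemma}\label{lem:bootstrap}
Let $q\to0$ in $C^\infty$ on a compact manifold and $\delta\to0$, along a sequence. Put $B=\delta+\|q\|_{C^{\ell_0}}$ and $\varepsilon=\delta/B+B$. Suppose that $\|q\|_\infty\leq CB\varepsilon^\gamma$ for some fixed $\ell_0$ and $\gamma>0$. Then $\|q\|_{C^\ell}=O(\delta^\theta)$ for all $\ell$ and all $\theta<1$.
\end{lemma}

\begin{proof}
Put $d=\|q\|_\infty$. By interpolation, $\|q\|_{C^\ell}\leq C_{\ell,\beta}d^{1-\beta}$ for all $\ell$ and $\beta\in(0,1)$. This settles the terms with $d\leq\delta$. For the others, $d\leq B\leq Cd^{1-\beta}$, so
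\[
d^{\beta/\gamma}\leq C(d/B)^{1/\gamma}\leq C\varepsilon\leq C(\delta/d+d^{1-\beta}).
\]
For small $\beta$ the last term is eventually absorbed, giving $d^{1+\beta/\gamma}\leq C\delta$. Since $\beta$ is arbitrarily small, the claim follows.
\end{proof}

\subsection{The Linearized Problem}

Let $s$ be a section of $(TH_x)^\perp\subset TY$. It defines the function $h_s(y,\eta)=\eta(s(y))$ on $N^*H_x$. Write $d_\chi h_s$ for the differential of $h_s$ along the fibers of $\chi$. Moving $x$ in a direction $v$ displaces $H_x$ by the normal field $s_v$ with $f_ys_v=-f_xv$. These fields form a space $\mathcal G_x$ of trivial deformations. The map $v\mapsto s_v$ is injective: if $f_xv=0$ along $H_x$, differentiation gives $\mathcal B(\vartheta,v)=0$.

\begin{lemma}\label{lem:infinitesimal}
Suppose that the fibers $H_x$ are connected, and that $1\leq k<n/3$ or $(n,k)=(3,1)$. If $s\perp\mathcal G_x$ in $L^2(H_x)$, then
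\[
\|s\|_{L^2(H_x)}\leq C\sup_{|\eta|=1}|d_\chi h_s|,
\]
with $C$ independent of $x$.
\end{lemma}

\begin{proof}
The operator $s\mapsto d_\chi h_s$ has order one. Its symbol at $\beta\in T_y^*H_x$ sends $s$ to the family of numbers $\beta(\dot y)\eta(s)$, indexed by $\eta$ and $\dot y\in K_\eta$. If $s\neq0$, then $\eta(s)\neq0$ for a dense set of $\eta$. By Lemma~\ref{lem:span}, the symbol is therefore injective for $\beta\neq0$. G\aa rding's inequality gives
\[
\|s\|_{H^1}^2\leq C\int_{|\eta|=1}|d_\chi h_s|^2+C\|s\|_{L^2}^2,
\]
uniformly in $x$, and elements of the kernel are smooth. By Rellich's theorem and the compactness of $X$, it remains to show that the kernel lies in $\mathcal G_x$.

Suppose $d_\chi h_s=0$. Locally $h_s$ is then a function of $-\xi=\vartheta f_x$. Its differential in this variable is a smooth vector $v(y,\vartheta)\in T_xX$, which is locally constant along the fibers of $\chi$. Write $h_s=\vartheta\cdot F(y)$ with $F=f_ys$. Differentiating in $\vartheta$ and $y$ gives
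\[
f_xv=F(y),\qquad \vartheta f_{xy}(v,\dot y)=\vartheta\cdot dF(\dot y)\quad\text{for all }\dot y\in T_yH_x .
\]
Fix $y$. The first equation confines $v$ to an affine space of dimension $k$. By Lemma~\ref{lem:span}, the two equations determine $v$ from $\vartheta\neq0$. For fixed $v$, the second is linear in $\vartheta$. So the level sets of $\vartheta\mapsto v$ are punctured linear subspaces, and $v$ is independent of $\vartheta$ by Lemma~\ref{lem:linear}. Its differential in $y$ vanishes on all $K_\eta$, so $v$ is constant on $H_x$. Hence $s=-s_v$.
\end{proof}

\subsection{The Nonlinear Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume $r\geq2$. If the theorem fails, there are pairs $(R_i,u_i)$ with $d_\ell(R,R_i)>i\delta_i^\theta$, where $\delta_i=\|Ru-R_iu_i\|_{H^{-r}}$. Then $\delta_i\to0$. Along a subsequence, $R_i\to R_\infty\in\mathcal C$ and $u_i\to u_\infty$ weakly, so $Ru=R_\infty u_\infty$. By Theorem~\ref{thm:exact}, $R_\infty$ is equivalent to $R$. Applying this one equivalence to the whole sequence, we may assume that $R_i\to R$, with $u_i$ still bounded. (For Remark~\ref{rem:local}, the argument starts here.) We drop the index and write $R',u',\delta$.

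\emph{Normalization.} For $x'$ near $x$, the fiber $H'_{x'}$ is the exponential graph of a normal field $s_{x,x'}$ over $H_x$. When $R'=R$, the derivative of this field in $x'$ at $x'=x$ is an isomorphism onto $\mathcal G_x$. The implicit function theorem gives a diffeomorphism $\phi$, tending to the identity in $C^\infty$, with $s_{x,\phi(x)}\perp\mathcal G_x$. We relabel by $\phi$ and divide the density by a function of $x$. This reduces us to
\[
R'=R_{s,a},\qquad s(\cdot,x)\perp\mathcal G_x,\qquad\int_{H_x}a=0,\qquad(s,a)\to0\text{ in }C^\infty ,
\]
with $s$ normal to the fibers $H_x$. Define $B$ and $\varepsilon$ as in Lemma~\ref{lem:bootstrap}, for $q=(s,a)$. We take $\ell_0$ large enough for the finitely many estimates below. The exponent $\gamma\in(0,1)$ may decrease from line to line. Neither depends on the index.

\emph{Linearization.} Put $D=D_s+D_a$, where
\[
\ip{D_su}{\psi}=\int_Zu\,\overline{d\psi(s)}\,d\mu,\qquad\ip{D_au}{\psi}=\int_Zu\,\overline\psi\,a\,d\mu .
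\]
Taylor's formula for the adjoint shows that $R'-R-D$ has norm $O(B^2)$ from $L^2$ to $H^{-2}$. Also $D$ has norm $O(B)$ from $H^t$ to $H^{t-1}$, for each of the finitely many $t$ that we use. Hence
\[
Du'=R(u-u')+O_{H^{-r}}(\delta+B^2),
\]
and in particular $R(u-u')=O_{H^{-r}}(B)$. The operator $E$ has order $k$, and $R$ and $R^*$ preserve each Sobolev space. So $u-u'$ is the sum of a term of size $O(B)$ in $H^{-r-k}$ and a bounded element of the finite-dimensional space $\ker R\subset C^\infty$. Since $\Pi R=0$ and $\delta+B^2=B\varepsilon$, we obtain
\begin{equation}\label{eq:linearized}
\Pi Du=O_{H^{-r-2k-1}}(B\varepsilon)+O_{H^{j}}(B)
\end{equation}
for any prescribed $j$.

\emph{The incidence relation.} The principal symbol of $D$ is $-ih_s$ times that of $R$. The operator $P=D^*\Pi D$ depends continuously and quadratically on $(s,a)$, so any prescribed seminorm of $P$ is $O(B^2)$. Apply $D^*$ to \eqref{eq:linearized}, and apply Lemma~\ref{lem:annihilator} to $P/(CB^2)$. By \eqref{eq:variance}, the variance of $h_s$ on each fiber $\chi^{-1}(\rho)$, $|\rho|=1$, is $O(B^2\varepsilon^\gamma)$. Interpolation with the $C^{\ell_0}$ bound gives $|d_\chi h_s|\leq CB\varepsilon^\gamma$ for $|\eta|=1$. Lemma~\ref{lem:infinitesimal} and another interpolation give
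\[
\|s\|_{C^1}\leq CB\varepsilon^\gamma .
\]

\emph{The measure.} It follows that $D_su=O_{H^{-1}}(B\varepsilon^\gamma)$. So \eqref{eq:linearized} holds with $D_a$ in place of $D$ and $\varepsilon^\gamma$ in place of $\varepsilon$. The principal symbol of $D_a$ is $a$ times that of $R$, and the same argument gives $|d_\chi a|\leq CB\varepsilon^\gamma$. By Lemma~\ref{lem:span} and compactness, the full differential of $a$ along $H_x$ obeys this bound. Since $a$ has mean zero on the connected manifold $H_x$, we get $\|a\|_\infty\leq CB\varepsilon^\gamma$.

Lemma~\ref{lem:bootstrap} now gives $d_\ell(R,R_i)=O(\delta_i^\theta)$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:metric}}

Write $I=I_g$ and $v=Iu$. Over a compact subset of $Y$, we extend the geodesics slightly beyond $\partial M$ and use a partition of unity in $t$. This expresses $I$ as a finite sum of ray transforms over short segments, each of which satisfies the Bolker condition.

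We recall some standard geometry~\cite{PSU}. The space $T_yY$ is identified with the normal Jacobi fields along $\gamma_y$, and the canonical symplectic form of $Y$ becomes $\omega(J,K)=\ip J{\dot K}-\ip{\dot J}K$, up to a fixed sign. The Lagrangian subspaces
\[
L_t(y)=\{J:J(t)=0\},\qquad0\leq t\leq\tau(y),
\]
form an immersed curve, the Jacobi curve of~\cite{AZ}. We identify $T_yY$ with $T_y^*Y$ by $\omega$. The canonical relation of $I$ then relates the covectors conormal to $\gamma_y$ at $\gamma_y(t)$ to the nonzero elements of $L_t(y)$. The form $\omega$ is the same for $g$ and $g'$. Both $L_0(y)$ and $L'_0(y)$ are the tangent space to the fiber of $Y\to\partial M$.

\begin{proof}
\emph{Singularities do not cancel.} A geodesic $\gamma_y$ has finitely many self-intersections. Let $x=\gamma_y(t)$ be an interior point visited once, let $\sigma\in L_t(y)\setminus0$, and let $\rho$ be the related covector at $x$. Choose cutoffs $\Theta_0$ and $\zeta_1$ with small supports, equal to $1$ near $x$ and $y$, and put $\Theta=1-\Theta_0$. The operator $\zeta_1I\Theta_0$ has a local inverse $L$ at $\sigma$, so
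\begin{equation}\label{eq:ray-inverse}
\rho\notin\wf\big(u-L\zeta_1v+L\zeta_1I\Theta u\big).
\end{equation}
If $\sigma\notin\wf(v)$, we can arrange that $L\zeta_1v$ is smooth, contradicting (G1). So $\sigma\in\wf(v)=\wf(I_{g'}u')$. Taking closures gives
\begin{equation}\label{eq:cover}
L_t(y)\subset\bigcup_{0\leq t'\leq\tau'(y)}L'_{t'}(y)\qquad\text{for all }y\in Y,\ 0\leq t\leq\tau(y).
\end{equation}

\emph{The scattering relation.} The function $I_{g'}u'$ is invariant under $\iota'$, so $v-v\circ\iota'$ is smooth. Suppose that $\iota'y\notin\{y,\iota y\}$. Then $\gamma_y$ meets $\gamma_{\iota'y}$ in finitely many points, and we may choose $x$ above away from $\gamma_{\iota'y}$. For small cutoffs, $\zeta_1v$ equals $\zeta_1\cdot(I\Theta u)\circ\iota'$ modulo a smooth function. Substitution in \eqref{eq:ray-inverse} contradicts (G1). No geodesic is its own reverse, so $\iota'y\neq y$. Hence $\iota'=\iota$.

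For a simple metric, the scattering relation gives the differential of the boundary distance function, and so determines that function. Case (ii) now follows from~\cite{PU}. We turn to case (i).

\emph{Matching the Jacobi curves.} For $J\in T_yY$, write $J'$ for the corresponding Jacobi field of $g'$. Fix $J_0\in L_t(y)\setminus0$. The field $J_0'$ has finitely many zeros in $[0,\tau'(y)]$. Near each, the equation $\ip{J'(t')}{\dot J'(t')}=0$ has a unique solution $t'=t_i(J)$, smooth in $J$ near $J_0$. By \eqref{eq:cover}, every $J\in L_t(y)$ near $J_0$ satisfies $J'(t_i(J))=0$ and $t_i(J)\in[0,\tau'(y)]$ for some $i$. These are finitely many closed conditions, so one of them holds on an open subset of $L_t(y)$. Differentiating it in a direction $K\in L_t(y)$ gives $K'(t_i)+\dot J'(t_i)\,dt_i(K)=0$. As $L_t(y)$ is Lagrangian,
\[
0=\omega(J,K)=|\dot J'(t_i)|^2\,dt_i(K).
\]
Thus $t_i$ is locally constant there, and $L_t(y)=L'_{t'}(y)$ for some $t'$.

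By hypothesis, $t'\mapsto L'_{t'}(y)$ is an embedding for $y$ in an open dense set $Y_0$. Over $Y_0$, the time $t'=t'(y,t)$ is therefore unique and smooth, with $\partial_tt'\neq0$ and $t'(y,0)=0$.

\emph{Constructing the isometry.} Use $(y,t)$ as coordinates on the unit cosphere bundle over the interior of $M$, and likewise for $M'$. In these coordinates $\alpha=dt+\alpha_Y$, where $\alpha_Y$ now denotes the tautological form of $T^*\partial M$. The local diffeomorphism $F(y,t)=(y,t'(y,t))$ thus satisfies
\[
F^*\alpha'=\alpha+ds,\qquad s=t'-t .
\]
Let $\mathcal V,\mathcal V'$ be the vertical distributions, and let $\Xi$ be the geodesic vector field of $g'$. The distributions $\mathcal V$ and $\mathcal V'$ project isomorphically onto $L_t$ and $L'_{t'}$. So for $W\in\mathcal V$,
\[
dF(W)=W'+ds(W)\,\Xi ,
\]
where $W\mapsto W'\in\mathcal V'$ is an isomorphism.

Since $n\geq3$, any nonzero vertical field $W_1$ has locally an independent companion $W_2$. Put $b_i=ds(W_i)$. The distribution $dF(\mathcal V)$ is involutive and lies in $\mathcal V'\oplus\R\Xi$. Taking the bracket of the two image fields gives
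\[
b_1[\Xi,W_2']-b_2[\Xi,W_1']\in\mathcal V'\oplus\R\Xi .
\]
The map $W'\mapsto[\Xi,W']$ is injective modulo $\mathcal V'\oplus\R\Xi$, because a nonzero Jacobi field has simple zeros. Hence $b_1=b_2=0$.

So $F$ preserves vertical spaces. Locally it covers a diffeomorphism $\phi$ of the base, and $s$ depends only on the base point. The identity $F^*\alpha'=\alpha+ds$ now says that the unit cosphere of $\phi^*g'$ shares an open piece with the unit cosphere of $g$ translated by $ds$. Ellipsoids that share an open piece coincide, and so have the same center. Thus $ds=0$. Since $s(y,0)=0$, we have $t'=t$ over $Y_0$.

By density, $\tau\leq\tau'$ on $Y$, and the map $(y,t)\mapsto(y,t)$ preserves vertical spaces and $\alpha$ everywhere. The cospheres are connected, so it covers a local isometry $\phi$ of the interiors with $\phi(\gamma_y(t))=\gamma'_y(t)$. In boundary normal coordinates $\phi$ is the identity, so it extends to $\partial M$. It is then a covering map $M\to M'$. Each boundary point has one preimage, so $\phi$ is an isometry.
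\end{proof}

\section{Proof of Theorem~\ref{thm:speed}}

We use two known results. Simple metrics in one conformal class with equal boundary distances are equal~\cite{Mu,Cr}. Also, if $\Omega_1$ is a slightly larger domain on which $c$ is simple, then~\cite{SU04}
\begin{equation}\label{eq:SU}
\|q\|_{L^2(\Omega)}\leq C\|I_c^*I_cq\|_{H^1(\Omega_1)}\qquad\text{for }q\in L^2(\Omega).
\end{equation}

\begin{proof}
We may take $r$ so large that $H^r\subset C^2$ locally on $\mathbb L$. Suppose the estimate fails along a sequence. As in the proof of Theorem~\ref{thm:rate}, we pass to a subsequence whose limit fits the data exactly. By Theorem~\ref{thm:metric}, the limiting wavespeed has the same scattering relation as $c$, and hence equals $c$. So $q=c'/c-1\to0$ in $C^\infty$, and $\delta=\|I_cu-I_{c'}u'\|_{H^{-r}}\to0$. Define $B$ and $\varepsilon$ as in Lemma~\ref{lem:bootstrap}, with $\ell_0$ large.

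Reversal of geodesics defines smooth involutions $\iota,\iota'$ of $\mathbb L$, which agree outside $Y$. Put $\Psi=\iota\circ\iota'$ and $v=I_cu$. Since $v\circ\iota=v$ and $I_{c'}u'$ is invariant under $\iota'$,
\[
v\circ\Psi-v=v\circ\iota'-v=O_{H^{-r}}(\delta).
\]

Let $\Phi_c^t$ be the Hamiltonian flow of $H=c|\xi|$. The symplectic map $\Psi$ is induced on incoming rays by $\Phi_c^{-T}\Phi_{c'}^T$, for large $T$. This is the time-$T$ flow of the time-dependent Hamiltonian $(qH)\circ\Phi_c^t$, whose time integral on those rays is $H\cdot I_cq$. Hence $\Psi=\mathrm{id}+V+O(B^2)$ in charts, where $V$ is the Hamiltonian vector field of $I_cq$ on $\mathbb L$. The field $V$ is supported in $\overline Y$. Both $\Psi$ and $V$ preserve volume, so Taylor's formula applied to test functions gives
\[
Vv=O_{H^{-r}}(\delta+B^2)=O_{H^{-r}}(B\varepsilon).
\]

Take $\zeta_1\in C_c^\infty(\Omega_1)$ equal to $1$ near $\overline\Omega$. The Bolker condition holds over $\Omega_1$, so $P=\zeta_1I_c^*V^*VI_c\zeta_1$ is pseudodifferential. Over $\overline\Omega$ its principal symbol is $p(\rho)=\int_{\chi^{-1}(\rho)}|\eta(V)|^2d\nu_\rho$. Any prescribed seminorm of $P$ is $O(B^2)$, and $Pu=O_{H^{-r-1}}(B^2\varepsilon)$. Lemma~\ref{lem:annihilator} gives $p\leq CB^2\varepsilon^\gamma$ on the unit covectors over $\overline\Omega$.

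Let $J_y$ be the normal Jacobi field corresponding to $V(y)$. If $\chi(y,\eta)=(\gamma_y(t),\xi)$, then $\eta(V)=\xi(J_y(t))$. Integrating $p$ over the unit cosphere bundle of $\Omega$ therefore gives
\[
\int_Y\tau(y)^3|V(y)|^2dy\leq C\int_Y\int_0^{\tau(y)}|J_y(t)|^2\,dt\,dy\leq CB^2\varepsilon^\gamma .
\]
By strict convexity, $\{\tau\leq t\}$ has measure $O(t)$, and $|V|\leq CB$. Splitting at $t=\varepsilon^{\gamma/4}$ yields $\|V\|_{L^2}\leq CB\varepsilon^{\gamma/8}$. By \eqref{eq:SU} and Poincar\'e's inequality,
\[
\|q\|_{L^2}\leq C\|I_cq\|_{H^1(\mathbb L)}\leq C\|V\|_{L^2}\leq CB\varepsilon^{\gamma/8}.
\]
Interpolation gives the same bound for $\|q\|_\infty$ with a smaller exponent. Lemma~\ref{lem:bootstrap} then gives $\|c-c'\|_{C^\ell}=O(\delta^\theta)$, a contradiction.
\end{proof}

\end{document}
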